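# Warm-Starting an Infeasible-Interior-Point Algorithm: Iteration Bounds Polylogarithmic in the Dimension When Few Variables Change

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper presents an infeasible-interior-point algorithm for linear and convex quadratic programs in $n$ variables. It starts from a guess of the primal-dual solution, such as the solution of an earlier problem. We assume that the guess is within a factor $\kappa$ of an optimal solution at all but $k$ indices. The numbers $k$ and $\kappa$ are given. The $k$ indices are unknown, and there the guess may be arbitrarily wrong. We prove that

$$O\big((k+\kappa^2\ln^2 n)(k\ln n+\ln(R/\epsilon))\big)$$

iterations and one final exact linear solve give the optimal value to within $\epsilon$, where $R$ bounds the size of the guess and of the solution. If the solution is strictly complementary and $\epsilon$ is below its smallest nonzero component, we obtain the optimal partition, and hence the exact solution when it is unique. Each iteration solves two Newton systems inexactly. The bound involves no condition number of the constraint matrix, and the change in the data need not be small.

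**Key Words:** Linear Programming, Convex Quadratic Programming, Interior-Point Method, Warm Start, Inexact Computation

## 1 Introduction

Linear and quadratic programs often come in sequences, and the solution of one problem is then a good guess for the next. Simplex methods usually profit from such a guess: if few variables enter or leave the basis, few pivots are needed in practice. No such guarantee holds for the classical pivoting rules in the worst case. Interior-point algorithms do have a guarantee, namely $O(\sqrt n\ln(1/\epsilon))$ iterations, but they are hard to warm-start. One would like an algorithm whose iteration count is governed by the number of variables that change, rather than by the number of all variables.

We give such an algorithm. Suppose that all but $k$ components of the primal-dual solution change by at most a constant factor. We show that $\sqrt n$ can then be replaced by $k+\ln^2 n$, at the price of adding $k\ln n$ to the logarithmic factor. The algorithm finds the optimal value in all cases. It finds the exact solution if that solution is unique and strictly complementary, and it converges to the solution if the objective is strictly convex. The changing components need not be known, and their change may be of any size.

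The earlier warm-start bounds known to us are of two kinds. Those of Yıldırım and Wright [19], Gondzio and Grothey [8], Skajaa et al. [17], and Chen et al. [2] let a path-following algorithm resume from an advanced point, under conditions on the perturbation of the data. They reduce the logarithmic factor and keep the power of $n$. Bounds of the second kind have no power of $n$, but require the old point to be close to the new target. Examples are the central cuts of Goffin and Vial [7] and the Newton basin of Harish [9]. Without any guess, Lee and Sidford [11] replace $n$ by the rank of the constraint matrix, on which we make no assumption. Maiti et al. [13] solve matrix games with sparse equilibria from few matrix entries, which is a different measure of cost. We know of no earlier bound on the number of Newton systems that is polynomial in $k$, $\ln n$, and $\ln(R/\epsilon)$.

Our starting point is the paper of Mizuno and Jarre [15]. They enforce the complementarity equation and move the error of an inexact direction into the linear constraints, where it acts as a harmless change of the data. We make such errors deliberately. We take a long step and cut it off in the components that would block it. A component that was guessed well is protected by an extra term in the barrier. Any other component has its weight increased whenever it moves fast, so the total damage that it can do is limited.

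Several ingredients come from elsewhere. Raising the weights of violated constraints goes back to Clarkson [5], and was used for network flows by Christiano et al. [3] and Mądry [12]. Accumulating squared steps is the device of Duchi et al. [6]. Entropy and the logarithmic barrier were combined by Bubeck et al. [1]. Our iterates stay on a complementarity curve, as in Permenter [16], and our progress is a rescaling, as in Chubanov [4].

Section 2 states our assumptions on the linear solver and on the guess. Section 3 contains the algorithm and the main theorem, which we discuss in Section 4 and prove in Section 5. Section 6 derives the iteration bound and recovers the solution.

## 2 Inexact Computations and Inexact Guesses

Our problem is

$$\text{minimize }\ \varphi(x)=c^Tx+\tfrac12x^TQx\quad\text{subject to }\ Ax=b,\ \ x\ge0 .$$

Here $A$ is an $m\times n$ matrix of rank $m$, $Q$ is symmetric positive semidefinite, and $n\ge3$. Linear programming is the case $Q=0$. Let

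$$\mathcal L=\{(x,s):\ Ax=b,\ \ A^Ty+s-Qx=c\ \text{ for some }y\},$$

and let $\mathcal L_0$ be the same set for $b=0$ and $c=0$. Then $\mathcal L$ is a translate of the $n$-dimensional subspace $\mathcal L_0$, and

$$x^Ts\ge0\quad\text{for each }(x,s)\in\mathcal L_0, \tag{1}$$

because $x^Ts=x^TQx$ there. A *solution* is a pair $(x^*,s^*)\in\mathcal L$ with $x^*\ge0$, $s^*\ge0$, and $(x^*)^Ts^*=0$. A vector $x^*$ is optimal if and only if it is part of a solution. We exclude the trivial case $(0,0)\in\mathcal L$.

Let $d>0$ and $D=\mathrm{diag}(d)$. Our algorithm solves systems of the form

$$(x,s)\in\mathcal A,\qquad D^{-1}x+Ds=r, \tag{2}$$

where $\mathcal A$ is $\mathcal L$ or $\mathcal L_0$. By (1), such a system has exactly one solution. Up to a row scaling, its matrix is the usual primal-dual Newton matrix at a point with $x_i/s_i=d_i^2$. We write $\|\cdot\|$ for the Euclidean norm, put

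$$\|(x,s)\|_d=\big(\|D^{-1}x\|^2+\|Ds\|^2\big)^{1/2},$$

and denote the corresponding distance by $\mathrm{dist}_d$.

**Assumption 1** *For each system (2) we can compute a pair $(x,s)$ with $D^{-1}x+Ds=r$ and*

$$\mathrm{dist}_d\big((x,s),\mathcal A\big)\le\sigma\big(\mathrm{dist}_d(0,\mathcal A)+\|r\|\big),\qquad\text{where }\ \sigma=\frac1{300\sqrt n}.$$

The exact solution satisfies this assumption. We show in Section 4 that a much weaker solver can be used as well.

A *guess* is a pair $(\hat x,\hat s)\ge0$ with $\hat x_i\hat s_i=0$ for each $i$. It need not satisfy any linear constraint.

**Assumption 2** *We are given a guess $(\hat x,\hat s)$, an integer $k\in[1,n]$, and a number $\kappa\ge1$. There exist a solution $(x^*,s^*)$ and a set $E$ of at most $k$ indices such that*

$$\hat x_i/\kappa\le x_i^*\le\kappa\hat x_i\quad\text{and}\quad\hat s_i/\kappa\le s_i^*\le\kappa\hat s_i\qquad\text{for each }i\notin E .$$

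We call the indices in $E$ *exceptional*. They include every index at which the guess has the wrong zero pattern. For example, suppose that the guess differs from a solution by at most $\delta$ in each component. Then we may take $\kappa=2$ and $E=\{i:\hat x_i+\hat s_i\le2\delta\}$. For $k=n$, the assumption says only that a solution exists.

From now on $(x^*,s^*)$ and $E$ are those of Assumption 2, and

$$R=1+\|(\hat x,\hat s)\|_1+\|(x^*,s^*)\|_1 .$$

The algorithm does not use $R$.

## 3 A Conceptual Algorithm

The algorithm and the proof of Theorem 1 use only the dimension of $\mathcal L$ and property (1). We may therefore exchange the names of $x_i$ and $s_i$ at any index. If we also replace $d_i$ by $1/d_i$, then system (2) and the norm $\|\cdot\|_d$ are unchanged. In Sections 3 and 5 we make this exchange wherever $\hat x_i>0$. The guess then has the form $(0,h)$ with $h\ge0$, and

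$$x_i^*=0,\qquad h_i/\kappa\le s_i^*\le\kappa h_i\qquad\text{for each }i\notin E. \tag{3}$$

We use the constants

$$\Lambda=(1+\ln n)^2,\qquad W=k\Lambda,\qquad\omega=\frac W{2n},\qquad\alpha=\frac1{5000\,(k+\kappa^2\Lambda)} .$$

An iterate consists of a vector $u>0$, a vector of weights $w>0$, a threshold $\theta>0$, and a parameter $t>0$. For given $w$ and $\theta$ we define

$$f_i(u_i)=\frac{w_i}{u_i}+\int_0^1\frac{h_i\,da}{h_iu_i+a\theta}=\frac{w_i}{u_i}+\frac{h_i}\theta\ln\Big(1+\frac\theta{h_iu_i}\Big), \tag{4}$$

where the second term is $0$ if $h_i=0$. We set

$$v_i=t\,f_i(u_i),\qquad d_i=\big(-t\,f_i'(u_i)\big)^{-1/2},\qquad g=Dv. \tag{5}$$

The pair $(u,v)/t$ is our infeasible interior point. If $h=0$, its complementarity products are $w_i/t$, as on a weighted path of centers. The second term of (4) comes from a barrier that behaves like an entropy while $h_iu_i<\theta$, and like a logarithm afterwards.

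Suppose that $t$ is multiplied by $1+\alpha$ and that $(u,v)$ moves by $\alpha(\Delta u,\Delta v)$. Linearizing $v_i=tf_i(u_i)$ gives

$$\Delta v_i=v_i+t\,f_i'(u_i)\,\Delta u_i\quad\text{for each }i,\qquad\text{that is,}\quad D^{-1}\Delta u+D\Delta v=g. \tag{6}$$

Our direction satisfies (6). A superscript $+$ marks the next iterate.

**Algorithm** Set $u_i=1$ and $w_i=\omega$ for each $i$, $\theta=1+\|h\|_1$, and $t=1$.

**Step 1:** Compute $v$, $d$, and $g$ by (5). Using Assumption 1, compute a pair $p^1=(x^1,s^1)$ for $\mathcal A=\mathcal L$ and $r=0$, and a pair $p^0$ for $\mathcal A=\mathcal L_0$ and $r=g$. Put

$$z=D^{-1}x^1,\qquad\tau=\frac{2\|g\|}{\|z\|},\qquad(\Delta u,\Delta v)=p^0+\tau p^1 .$$

**Step 2:** Let $\xi_i=\alpha\Delta u_i/u_i$, and let $\zeta_i$ be the point of $[-\frac12,\frac12]$ nearest to $\xi_i$. Put

$$u_i^+=(1+\zeta_i)u_i,\qquad w_i^+=\max\{\omega,\ (1-80\alpha^2)(1+\zeta_i^2)w_i\},\qquad t^+=(1+\alpha)t .$$

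**Step 3:** Put $\theta^+=2\theta$ if $\sum_ih_iu_i^+/(h_iu_i^++\theta)>2k$, and $\theta^+=\theta$ otherwise. Return to Step 1 with the new iterate.

Lemma 1 below shows that $z\ne0$. The two systems in Step 1 have the same matrix. The rest of an iteration takes $O(n)$ operations, counting logarithms and square roots.

Let $d^j$ be the vector $d$ after $j$ iterations. Our main result is that the unknown solution shrinks at a linear rate in the norm defined by $d^j$.

**Theorem 1** *Under Assumptions 1 and 2, we have for each $j\ge0$*

$$\|(x^*,s^*)\|_{d^j}\le(2n)^{12k}\,R\,\exp(-\alpha j/4).$$

If the left hand side is small, then $d_i^j$ is large wherever $x_i^*$ is not small, and $d_i^j$ is small wherever $s_i^*$ is not small. Thus $d^j$ reveals the zero pattern of the solution, also at the exceptional indices.

## 4 Discussion of the Main Result

Three questions deserve comment before the proof.

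1. How does Assumption 1 compare with the assumption of Mizuno and Jarre?
2. What can be done if $k$ and $\kappa$ are unknown?
3. What are the limits of the result?

For the first question, suppose that a solver accepts any translate $\mathcal A$ of $\mathcal L_0$ and satisfies the second equation of (2), but guarantees only

$$\mathrm{dist}_d(p,\mathcal A)\le\sigma_1\,\mathrm{dist}_d(0,\mathcal A)+\sigma_2\|r\|$$

for its output $p$, with constants $\sigma_1<1$ and $\sigma_2\ge0$. We call it again with $\mathcal A-p$ and $r=0$, and add the result to $p$. This multiplies the distance by at most $\sigma_1$. Hence $O(\ln n)$ calls give Assumption 1.

For $Q=0$, the assumption in [15] is the same inequality with the unweighted distance. The weighted and unweighted distances differ by at most the factor $\max_i\max\{d_i,1/d_i\}$. By Step 2 and Lemma 3 below, the logarithm of this factor is $O(j+\ln n)$ after $j$ iterations. So that many calls suffice for a solver which satisfies the assumption in [15] for every positive scaling.

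For the second question, suppose that the solution is unique and strictly complementary. We let $k$ and $\kappa$ range over $n$ and the powers of two below $n$, and run the resulting $O(\ln^2n)$ copies side by side. After each iteration we solve the linear system in Theorem 2(c) below and stop if its solution is nonnegative. For $\kappa\le n$, this multiplies the bound by $O(\ln^2n)$.

For the third question, append an arbitrary solvable linear program with $k$ variables to one that has already been solved. Assumption 2 then holds with $\kappa=1$. So reoptimization includes the task of solving a problem in $k$ variables from scratch. If the appended problem is the example of Klee and Minty [10], the simplex method with Dantzig's rule needs a number of pivots that is exponential in $k$. We do not know the best dependence on $k$, or whether the dependence on $\kappa$ can be made logarithmic. Our result counts Newton systems. We claim no improvement in the arithmetic cost of dense linear programming, and we have not optimized the constants.

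## 5 Global Convergence

We follow the quantities

$$V=u^Ts^*+v^Tx^*\qquad\text{and}\qquad\Phi=\max\Big\{V,\ \frac{k\theta}{2\kappa}\Big\}.$$

All terms of $V$ are nonnegative. The proof of Theorem 1 has four steps.

(i) The step $\xi$ is short in a weighted Euclidean norm.

(ii) The ratio $V/\sqrt{t\omega}$ bounds $\|(x^*,s^*)\|_d$, and the uncut linear step hardly increases $V$.

(iii) The actual step increases $\Phi$ only slightly, apart from a term in $\sum_{i\in E}\zeta_i^2$.

(iv) For each index $i$, the sum of $\zeta_i^2$ over all iterations is small.

We use the notation

$$\chi_i=\frac{h_iu_i}{h_iu_i+\theta}\in[0,1),\qquad\mu_i=w_i+\chi_i .$$

Differentiating (4) gives $-u_i^2f_i'(u_i)=\mu_i$, so that

$$d_i=\frac{u_i}{\sqrt{t\mu_i}}. \tag{7}$$

Statement (i) is proved in the next three lemmas.

**Lemma 1** *In Step 1 we have $z\ne0$. The direction satisfies (6), and*

$$\|D^{-1}\Delta u\|^2\le10\|g\|^2,\qquad\Delta u^Ts^*+\Delta v^Tx^*\le5\sigma\|g\|\,\|(x^*,s^*)\|_d .$$

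**Proof:** For $p=(x,s)$ write $p_\pm=D^{-1}x\pm Ds$. Then

$$4x^Ts=\|p_+\|^2-\|p_-\|^2,\qquad\|p_+\|+\|p_-\|\le2\|p\|_d. \tag{8}$$

We have $p^1_+=0$, $p^1_-=2z$, and $\|p^1\|_d=\sqrt2\|z\|$. Let $\delta=\mathrm{dist}_d(0,\mathcal L)>0$. Assumption 1 gives $\delta\le\sqrt2\|z\|+\sigma\delta$. Hence $0<\delta\le2\|z\|$, and we can write

$$p^1=\bar p^1+e^1,\qquad p^0=\bar p^0+e^0,$$

with $\bar p^1\in\mathcal L$, $\bar p^0\in\mathcal L_0$, $\|e^1\|_d\le2\sigma\|z\|$, and $\|e^0\|_d\le\sigma\|g\|$.

By (1) and (8), $\|\bar p^0_-\|\le\|\bar p^0_+\|$. Since $p^0_+=g$, it follows that $\|p^0_-\|\le(1+2\sigma)\|g\|$. Put $\Delta=(\Delta u,\Delta v)$. Then $\Delta_+=g$, which is (6). Moreover $\Delta_-=p^0_-+2\tau z$ and $\|2\tau z\|=4\|g\|$, so

$$(3-2\sigma)\|g\|\le\|\Delta_-\|\le(5+2\sigma)\|g\| .$$

Thus $\|D^{-1}\Delta u\|=\frac12\|\Delta_++\Delta_-\|\le(3+\sigma)\|g\|$. This gives the first inequality.

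Next write $\Delta=\tau\bar p+e$, where

$$\bar p=(\bar x,\bar s)=\bar p^1+\bar p^0/\tau\in\mathcal L,\qquad e=e^0+\tau e^1 .$$

We have $\|e\|_d\le5\sigma\|g\|$. By (8),

$$\tau\big(\|\bar p_-\|-\|\bar p_+\|\big)\ge\|\Delta_-\|-\|\Delta_+\|-2\|e\|_d\ge(2-12\sigma)\|g\|\ge0 .$$

So $\bar x^T\bar s\le0$. Property (1) gives $(\bar x-x^*)^T(\bar s-s^*)\ge0$, and therefore

$$\bar x^Ts^*+\bar s^Tx^*\le\bar x^T\bar s\le0 .$$

By the Cauchy–Schwarz inequality, the part $e$ contributes at most $\|e\|_d\|(x^*,s^*)\|_d$ to $\Delta u^Ts^*+\Delta v^Tx^*$. This gives the second inequality. Q.E.D.

**Lemma 2** *For $|\zeta|\le\frac12$ we have*

$$f_i((1+\zeta)u_i)\le2f_i(u_i),\qquad f_i((1+\zeta)u_i)\le(1+2\zeta^2)f_i(u_i)+\zeta u_if_i'(u_i).$$

*Moreover, with the convention $0\ln0=0$,*

$$\mu_i\le u_if_i(u_i)\le w_i+\chi_i(1-\ln\chi_i).$$

**Proof:** By (4), $f_i$ is a positive mixture of functions $1/(u_i+\beta)$ with $\beta\ge0$. Replacing $u_i$ by $(1+\zeta)u_i$ multiplies such a function by $1/(1+\eta)$, where $\eta=\zeta u_i/(u_i+\beta)$ and $|\eta|\le|\zeta|$. The first two inequalities follow from

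$$\frac1{1+\eta}\le2,\qquad\frac1{1+\eta}=1-\eta+\frac{\eta^2}{1+\eta}\le1-\eta+2\zeta^2 .$$

The same representation gives $-u_if_i'(u_i)\le f_i(u_i)$, which is the third inequality.

The last one is clear if $h_i=0$. Otherwise put $y=h_iu_i/\theta$. Then $u_if_i(u_i)=w_i+y\ln(1+1/y)$. Since $y=\chi_i(1+y)$ and $1+1/y=1/\chi_i$,

$$y\ln(1+1/y)=\chi_i\big(\ln(1+1/y)+y\ln(1+1/y)\big)\le\chi_i(-\ln\chi_i+1).$$

Q.E.D.

**Lemma 3** *At each iteration,*

$$w_i\ge\omega\ \text{ for each }i,\qquad\sum_iw_i\le W,\qquad\sum_i\chi_i\le2k, \tag{9}$$

*and*

$$\|g\|^2\le4Wt,\qquad\sum_i\mu_i\xi_i^2\le40\alpha^2W. \tag{10}$$

**Proof:** The initial iterate satisfies (9). We show that (9) implies (10), and that both together imply (9) for the next iterate.

By (5), (7), Lemma 2, and the Cauchy–Schwarz inequality,

$$\frac{g_i^2}t=\frac{(u_if_i(u_i))^2}{\mu_i}\le\frac{\big(w_i+\chi_i(1-\ln\chi_i)\big)^2}{w_i+\chi_i}\le w_i+\chi_i(1-\ln\chi_i)^2 .$$

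If $\chi_i\ge1/n$, the last term is at most $\chi_i\Lambda$. If $\chi_i<1/n$, it is at most $\Lambda/n$, because $\chi(1-\ln\chi)^2$ increases on $[0,1/3]$. Hence

$$\|g\|^2/t\le W+(2k+1)\Lambda\le4W .$$

By (7) and Lemma 1,

$$\sum_i\mu_i\xi_i^2=\frac{\alpha^2}t\|D^{-1}\Delta u\|^2\le40\alpha^2W .$$

This proves (10).

Put $\rho=80\alpha^2$. Since $w_i\ge\omega$, both arguments of the maximum in Step 2 are at most $(1-\rho)(1+\zeta_i^2)w_i+\rho\omega$. Using $w_i\zeta_i^2\le\mu_i\xi_i^2$ and $n\omega=W/2$, we obtain

$$\sum_iw_i^+\le(1-\rho)W+40\alpha^2W+\rho W/2=W .$$

The bound $w_i^+\ge\omega$ holds by definition. If $\theta^+=\theta$, then $\sum_i\chi_i^+\le2k$ by Step 3. If $\theta^+=2\theta$, then $u_i^+/\theta^+\le u_i/\theta$, and so $\chi_i^+\le\chi_i$ for each $i$. Q.E.D.

The next lemma gives statement (ii).

**Lemma 4** *At each iteration,*

$$\|(x^*,s^*)\|_d\le\frac V{\sqrt{t\omega}}\qquad\text{and}\qquad\Delta u^Ts^*+\Delta v^Tx^*\le\frac V{20}.$$

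**Proof:** Lemma 2 gives $v_i\ge t\mu_i/u_i$. By (7),

$$\frac{x_i^*}{d_i}\le\frac{v_ix_i^*}{\sqrt{t\mu_i}},\qquad d_is_i^*=\frac{u_is_i^*}{\sqrt{t\mu_i}} .$$

We sum over $i$ and use $\mu_i\ge\omega$. Since the Euclidean norm is at most the $1$-norm, the first inequality follows. By Lemma 1 and (10),

$$\Delta u^Ts^*+\Delta v^Tx^*\le5\sigma\sqrt{4W/\omega}\;V=5\sigma\sqrt{8n}\;V\le V/20 .$$

Q.E.D.

We now prove statement (iii). This is the only place where the quality of the guess is used.

**Lemma 5** *At each iteration,*

$$\Phi^+\le\Big(1+\frac\alpha{20}+81\kappa^2\Lambda\alpha^2+8\sum_{i\in E}\zeta_i^2\Big)\Phi .$$

**Proof:** We first show that $\Phi^+\le\max\{V^+,\Phi\}$. This is clear if $\theta^+=\theta$. Suppose that $\theta^+=2\theta$. The sum in Step 3 exceeds $2k$, and the exceptional indices contribute at most $k$ to it. Hence $\sum_{i\notin E}h_iu_i^+>k\theta$. By (3),

$$V^+\ge\sum_{i\notin E}u_i^+s_i^*>\frac{k\theta}\kappa=\frac{k\theta^+}{2\kappa},$$

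so $\Phi^+=V^+$. It therefore suffices to bound $V^+$.

We have $w_i^+\le(1+\zeta_i^2)w_i$ and $\theta^+\ge\theta$, and the integral in (4) does not increase with $\theta$. With $f_i$ still denoting the function of the current iterate, this gives

$$v_i^+\le(1+\alpha)(1+\zeta_i^2)\,t\,f_i((1+\zeta_i)u_i). \tag{11}$$

*Case 1: $|\xi_l|>\frac12$ for some $l\in E$.* By (11) and Lemma 2, $v^+\le3v$. Also $u^+\le\frac32u$. Since $\zeta_l^2=\frac14$,

$$V^+\le3V=(1+8\zeta_l^2)V .$$

*Case 2: $\zeta_i=\xi_i$ for each $i\in E$.* We compare $(u^+,v^+)$ with the uncut linear step, for which Lemma 4 gives

$$(u+\alpha\Delta u)^Ts^*+(v+\alpha\Delta v)^Tx^*\le(1+\alpha/20)V. \tag{12}$$

Consider $v$ first. Only exceptional indices matter, since $x_i^*=0$ elsewhere. For $i\in E$ put $\beta_i=\zeta_iu_if_i'(u_i)/f_i(u_i)$. Then $|\beta_i|\le|\zeta_i|$ by Lemma 2, and (6) gives

$$v_i+\alpha\Delta v_i=(1+\alpha+\beta_i)v_i .$$

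By (11), the first two inequalities of Lemma 2, and $\alpha\beta_i\le(\alpha^2+\zeta_i^2)/2$,

$$v_i^+\le(1+\alpha)(1+\beta_i+4\zeta_i^2)v_i\le v_i+\alpha\Delta v_i+(\alpha^2+5\zeta_i^2)v_i .$$

Hence

$$(v^+-v-\alpha\Delta v)^Tx^*\le\Big(\alpha^2+5\sum_{i\in E}\zeta_i^2\Big)V. \tag{13}$$

Now consider $u$. We have $u_i^+\le u_i+\alpha\Delta u_i$ unless $\xi_i<-\frac12$. Let $i$ be an index with $\xi_i<-\frac12$. In the present case it is not exceptional, so $s_i^*\le\kappa h_i$. By (10) and the choice of $\alpha$,

$$\chi_i\le\mu_i\le160\alpha^2W\le\tfrac12 .$$

Thus $h_iu_i=\theta\chi_i/(1-\chi_i)\le2\theta\mu_i$. Since $|\xi_i|-\frac12\le\frac12\xi_i^2$,

$$(u_i^+-u_i-\alpha\Delta u_i)s_i^*=\big(|\xi_i|-\tfrac12\big)u_is_i^*\le\kappa\theta\mu_i\xi_i^2 .$$

Summing over these indices and using (10), we obtain

$$(u^+-u-\alpha\Delta u)^Ts^*\le40\kappa\theta\alpha^2k\Lambda=80\kappa^2\Lambda\alpha^2\,\frac{k\theta}{2\kappa}\le80\kappa^2\Lambda\alpha^2\,\Phi. \tag{14}$$

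Adding (12), (13), and (14) gives the required bound on $V^+$. Q.E.D.

Statement (iv) holds because a weight cannot grow beyond $W$.

**Lemma 6** *For each index $i$, the sum of $\zeta_i^2$ over the first $j$ iterations is at most*

$$\tfrac87\big(\ln(2n)+81\alpha^2j\big).$$

**Proof:** We have $\ln(1+\zeta^2)\ge\frac78\zeta^2$ for $|\zeta|\le\frac12$, and $\ln(1-80\alpha^2)\ge-81\alpha^2$. So Step 2 gives

$$\ln w_i^+\ge\ln w_i+\tfrac78\zeta_i^2-81\alpha^2 .$$

The weight starts at $\omega$, and by (9) it never exceeds $W=2n\omega$. Summing over the iterations proves the lemma. Q.E.D.

**Proof of Theorem 1:** Let $\Phi^j$ be the value of $\Phi$ after $j$ iterations. By Lemmas 5 and 6,

$$\ln\frac{\Phi^j}{\Phi^0}\le10k\ln(2n)+\alpha j\Big(\frac1{20}+81\kappa^2\Lambda\alpha+810k\alpha\Big)\le10k\ln(2n)+0.22\,\alpha j .$$

After $j$ iterations we have $\sqrt t=(1+\alpha)^{j/2}\ge\exp(0.49\,\alpha j)$. Lemma 4 now gives

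$$\|(x^*,s^*)\|_{d^j}\le\frac{\Phi^0}{\sqrt\omega}\,(2n)^{10k}\exp(-\alpha j/4).$$

It remains to bound $\Phi^0/\sqrt\omega$. Since $4\le\Lambda\le2n$, we have $1/n\le\omega\le n$. At the initial iterate, $u_i=1$, $\theta\le R$, and $v_i\le\omega+1$ by Lemma 2. Hence $\Phi^0\le2nR$, and

$$\Phi^0/\sqrt\omega\le(2n)^2R\le(2n)^{2k}R .$$

Q.E.D.

## 6 The Iteration Bound and Recovery of the Solution

We return to the original names of the variables, replacing $d_i^j$ by $1/d_i^j$ at the indices exchanged in Section 3. Theorem 1 is unaffected. Part (c) of the next theorem is a finite termination step of the kind introduced by Ye [18].

**Theorem 2** *Suppose that Assumptions 1 and 2 hold, and let $0<\epsilon\le\frac12$. Put*

$$N=\Big\lceil\frac4\alpha\Big(12k\ln(2n)+\ln\frac R\epsilon\Big)\Big\rceil=O\big((k+\kappa^2\ln^2n)(k\ln n+\ln(R/\epsilon))\big).$$

*For any $j\ge N$, let $d=d^j$ and $B=\{i:d_i\ge1\}$. Let $(x^\circ,s^\circ)$ be the exact solution of (2) for $\mathcal A=\mathcal L$ and $r=0$.*

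*(a) We have $x_i^*\le\epsilon$ for $i\notin B$, and $s_i^*\le\epsilon$ for $i\in B$.*

*(b) We have*

$$|\varphi(x^\circ)-\varphi(x^*)|\le2\epsilon^2\le\epsilon,\qquad(x^\circ-x^*)^TQ(x^\circ-x^*)\le\epsilon^2/4 .$$

*(c) Suppose that $\epsilon<\min_i(x_i^*+s_i^*)$. Then $B=\{i:x_i^*>0\}$, and $(x^*,s^*)$ satisfies the linear system*

$$(x,s)\in\mathcal L,\qquad x_i=0\ \ (i\notin B),\qquad s_i=0\ \ (i\in B).$$

*If $x^*$ is the only optimal point, every pair satisfying this system has $x=x^*$. If $(x^*,s^*)$ is the only solution of the problem, it is the only pair satisfying this system.*

To compare with the customary bound $O(\sqrt nL)$, let $L\ge k\ln n$ be such that $R\le2^L$ and $x_i^*+s_i^*\ge2^{-L}$ for each $i$. For constant $\kappa$, part (c) applies after $O((k+\ln^2n)L)$ iterations.

Parts (a) and (b) need neither uniqueness nor strict complementarity. The point $x^\circ$ satisfies $Ax^\circ=b$, but it need not be nonnegative. If $Q$ is positive definite with least eigenvalue $\lambda$, part (b) gives $\|x^\circ-x^*\|\le\epsilon/(2\sqrt\lambda)$.

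**Proof:** Theorem 1 gives $\|(x^*,s^*)\|_d\le\epsilon$. For $i\notin B$ we have $x_i^*\le x_i^*/d_i\le\epsilon$. For $i\in B$ we have $s_i^*\le d_is_i^*\le\epsilon$. This proves (a).

Put $z=D^{-1}x^\circ=-Ds^\circ$ and $q=D^{-1}x^*-Ds^*$. Since $(x^*)^Ts^*=0$, we have $\|q\|=\|(x^*,s^*)\|_d\le\epsilon$. Both pairs lie in $\mathcal L$, so

$$0\le(x^\circ-x^*)^TQ(x^\circ-x^*)=(x^\circ-x^*)^T(s^\circ-s^*)=z^Tq-\|z\|^2 .$$

It follows that $\|z\|\le\epsilon$, and that the right hand side is at most $\epsilon^2/4$. Since $A(x^\circ-x^*)=0$,

$$\varphi(x^\circ)-\varphi(x^*)=(Ds^*)^Tz+\tfrac12(x^\circ-x^*)^TQ(x^\circ-x^*).$$

The absolute value of this expression is at most $\epsilon^2+\epsilon^2/8$. This proves (b).

Under the hypothesis of (c), exactly one of $x_i^*$ and $s_i^*$ is nonzero for each $i$, and that one exceeds $\epsilon$. So (a) gives $B=\{i:x_i^*>0\}$, and $(x^*,s^*)$ satisfies the system. If $(x,s)$ also satisfies it, then $(1-\eta)(x^*,s^*)+\eta(x,s)$ is nonnegative for small $\eta>0$, and is therefore a solution of the problem. Both uniqueness statements follow. Q.E.D.

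For a linear program with several optimal points, Theorem 2 gives the optimal value but does not by itself give an optimal point. The exact regularization of Mangasarian and Meyer [14] supplies one, provided that Assumption 2 holds for the optimal point nearest to the guess.

**Corollary 1** *Let $Q=0$. Suppose that Assumption 2 holds, that $x^*$ is the optimal point nearest to $\hat x$ in the Euclidean norm, and that $\hat x_i+\hat s_i>0$ for each $i\notin E$. For every sufficiently small $\lambda>0$, the problem with objective*

$$c^Tx+\tfrac\lambda2\|x-\hat x\|^2$$

*has the optimal point $x^*$ and satisfies Assumption 2 with $k$ and $2\kappa$. Under Assumption 1, Theorem 2 applied to this problem gives $\|x^\circ-x^*\|\le\epsilon/(2\sqrt\lambda)$.*

**Proof:** The optimal set of the linear program is $\{x\ge0:Ax=b,\ (s^*)^Tx\le0\}$. The optimality conditions for the projection of $\hat x$ onto this polyhedron give

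$$x^*-\hat x=A^Ty'+s'-\nu s^*,\qquad s'\ge0,\quad(s')^Tx^*=0,\quad\nu\ge0 .$$

Put $s^\lambda=(1-\lambda\nu)s^*+\lambda s'$. For $\lambda\nu\le1$, the pair $(x^*,s^\lambda)$ is a solution of the regularized problem.

Let $i\notin E$. If $\hat x_i>0$, then $x_i^*>0$, and so $s_i^\lambda=0=\hat s_i$. Otherwise $\hat s_i>0$, so $s_i^*>0$, and $s_i^\lambda/s_i^*\to1$ as $\lambda\to0$. Thus Assumption 2 holds with $2\kappa$ for small $\lambda$. The last statement is Theorem 2(b) with $Q=\lambda I$. Q.E.D.

The admissible range of $\lambda$ depends on the data, and we do not estimate it. To reach a prescribed distance from $x^*$, one adds $O(\ln(1/\lambda))$ to the logarithmic factor in $N$.
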